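\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}

\title{Exact Convex Reformulations of Linear Neural Networks with Weight Decay:\\
Completely Positive versus Semidefinite Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an exact completely positive reformulation of deep linear network training that allows weight decay, general least-squares losses, and convex constraints on the predictor. The lifted matrix has order $1+d_0d_N+6\min\{d_0,d_N\}$, where $d_0$ and $d_N$ are the input and output dimensions. The formulation of Prakhya and Yurtsever for the unregularized problem has order $1+3(d_0+d_N)^2$. Our program has two scalar constraints, and depth and width do not affect its cone. We then determine when semidefinite programming can replace this cone. For the squared loss with positive weight decay and $d_0\ge\max\{14,d_N+3\}$, an exact semidefinite program with the data in the objective exists if and only if the bottleneck width is one, or the network has two layers and bottleneck width $d_N$. For all other such architectures, no semidefinite program of any finite size is exact. The proof uses no complexity assumption.
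\end{abstract}

\section{Introduction}

We study the regularized training problem for a linear network with $N\ge2$ layers,
\begin{equation}\label{eq:train}
\min_{W_1,\dots,W_N}\ \frac1{2n}\bigl\|\mathcal A(W_N\cdots W_1)-Y\bigr\|_F^2+\lambda\sum_{k=1}^N\|W_k\|_F^2
\quad\text{s.t.}\quad W_N\cdots W_1\in\mathcal D .
\end{equation}
Here $W_k\in\R^{d_k\times d_{k-1}}$, $\lambda\ge0$, the map $\mathcal A$ is linear, and $\mathcal D$ is closed and convex. We assume feasibility and read optimal values as infima. The bottleneck width is $r:=\min_{0\le k\le N}d_k$. The \emph{standard problem} is the case without constraints in which $\mathcal A(M)=MX$ for inputs $X\in\R^{d_0\times n}$.

Prakhya and Yurtsever \cite{PY} reformulated the standard problem with $\lambda=0$ as a linear program over a generalized completely positive (CP) cone of order $1+3(d_0+d_N)^2$. As they point out, that case can be solved by a singular value decomposition, and they ask about liftings for constrained and regularized training.

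We make two contributions. Theorem~\ref{thm:cp} gives a smaller exact CP reformulation that covers all of \eqref{eq:train}. Theorem~\ref{thm:sdp}, whose proof takes most of the paper, decides when a semidefinite program (SDP) can be used instead. Without weight decay this is always possible. With weight decay and enough inputs, it is possible for exactly two families of architectures.

\subsection{Related Work}

The closest work is \cite{PY}, which applies the conic reformulations of Bai, Mitchell and Pang \cite{BMP}, in the line of Burer \cite{Burer}. Our final lifting step is theirs: a quadratic equation that defines a face of the CP cone can be imposed without loss. What changes is the encoding of the rank and of the penalty. It uses majorization of singular values, a convexification tool developed in \cite{KTR}.

Weight decay is known to induce a Schatten penalty on the product matrix \cite{SLC,WEP}. For two sufficiently wide layers this is the nuclear norm, which has a semidefinite description \cite{RFP}. Wang, Ergen and Pilanci \cite{WEP} solve the minimum-norm interpolation problem at every depth and show that its Lagrangian dual can have a gap when $N\ge3$. Their result concerns one relaxation, whereas we exclude every SDP. Other work treats the case $X=I$ \cite{KP} and reduces scalar-output networks to one-dimensional problems \cite{ZLM}.

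For $\lambda=0$, the matrix perspective formulation of Bertsimas, Cory-Wright and Pauphilet \cite{BCP} is an exact SDP (Remark~\ref{rem:scope}). Semidefinite relaxations of general rank-constrained quadratic problems are given in \cite{CP}.

Scheiderer \cite{Sch} found the first convex semialgebraic sets without a semidefinite representation. Many CP cones are now known to be examples \cite{BKT,Nis}. This does not decide whether a given training problem has an exact SDP, as the case $\lambda=0$ shows. We follow Scheiderer's sum-of-squares strategy in the form given by Fawzi \cite{Faw}, which rests on the factorization theorem of \cite{GPT}. Our part is to construct limits of the training problem, and functions on them, that yield an obstruction. To our knowledge, the resulting classification is new.

\subsection{Notation}

Put $d:=d_0+d_N$ and $m:=\min\{d_0,d_N\}$. Let $\mathcal M_r$ be the set of $d_N\times d_0$ matrices of rank at most $r$. The singular values of $M$ are $\sigma_1(M)\ge\dots\ge\sigma_m(M)$, and $\|M\|_*$ is their sum. We write $\Sy^k$ and $\Sy^k_+$ for the symmetric and the positive semidefinite matrices of order $k$, and $e_i$ for the standard basis vectors. A \emph{spectrahedron} is the solution set of a linear matrix inequality.

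We use three standard facts from semialgebraic geometry \cite{BCR,Faw}. Quantifiers can be eliminated. A semialgebraic surjection has a semialgebraic right inverse. A semialgebraic function on a smooth semialgebraic manifold is smooth on a dense open subset.

\section{Exact Convex Reformulation}

We first define the cones and the two quadratic forms that make up the program.

\begin{definition}
For a closed convex cone $\K\subset\R^p$, let $\mathcal{CP}_\K:=\operatorname{conv}\{zz^\top:z\in\K\}$. The \emph{exponential cone} $\K_{\exp}$ is the closure of $\{(a,\tau,\alpha):\tau>0,\ a\ge\tau e^{\alpha/\tau}\}$.
\end{definition}

Let $p:=1+d_0d_N+6m$. Write $z\in\R^p$ as $z=(t,\operatorname{vec}M,s,\tau,a,b,\alpha,\beta)$, where $t\in\R$, $M\in\R^{d_N\times d_0}$, and the other six blocks lie in $\R^m$. Let $\mathbb D$ be the closure of $\{(t,tM):t\ge0,\ M\in\mathcal D\}$. Define $\K$ by requiring $(t,M)\in\mathbb D$ and, for $i=1,\dots,m$,
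\[
s_i\ge0,\qquad \sum_{j\le i}\sigma_j(M)\le\sum_{j\le i}s_j,\qquad \tau_i\le t,\qquad
(a_i,\tau_i,\alpha_i),\ (b_i,\tau_i,\beta_i)\in\K_{\exp}.
\]
Since $\sum_{j\le i}\sigma_j$ is a norm, $\K$ is a closed convex cone. Define $Q,\bar Q\in\Sy^p$ by
\begin{align*}
z^\top Qz&=\frac1{2n}\|\mathcal A(M)-tY\|_F^2+\lambda\sum_{i}\bigl(2a_is_i+(N-2)b_it\bigr),\\
z^\top\bar Qz&=\bigl(\|s\|^2-\|M\|_F^2\bigr)+\sum_{i>r}s_i^2+\sum_i s_i(t-\tau_i)+\sum_i\bigl(2\alpha_i+(N-2)\beta_i\bigr)^2 .
\end{align*}

\begin{theorem}[Exact CP reformulation]\label{thm:cp}
Problem \eqref{eq:train} has the same optimal value as
\begin{equation}\label{eq:cp}
\min_{Z\in\Sy^p}\ \langle Q,Z\rangle\quad\mathrm{s.t.}\quad Z_{11}=1,\quad\langle\bar Q,Z\rangle=0,\quad Z\in\mathcal{CP}_\K .
\end{equation}
One value is attained if and only if the other is. If $Z$ is optimal, the $M$-block of its first column is a convex combination of optimal predictors $W_N\cdots W_1$.
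\end{theorem}

\begin{remark}[Size and tractability]
We have $p\le1+d^2/4+3d$. This is always below the order $1+3d^2$ of \cite{PY}, and asymptotically it is smaller by a factor of at least $12$. The $2d^2+3$ side constraints of \cite{PY} become one, apart from the normalization $Z_{11}=1$. The cone depends only on $d_0$, $d_N$ and $\mathcal D$. Proposition~\ref{prop:sharp} shows that, for general losses and $r\ge2$, the order is optimal up to the term $6m$. It also shows that no semialgebraic cone, such as the one in \cite{PY}, can serve all depths when $\lambda>0$. As in \cite{PY}, exactness does not give an efficient algorithm.
\end{remark}

For the standard problem, put $\Sigma:=XX^\top/(2n)$ and $C:=YX^\top/(2n)$. Every pair with $\Sigma\succ0$ arises in this way once $n\ge d_0$. Let $\val(\Sigma,C)$ be the optimal value minus the constant $\|Y\|_F^2/(2n)$. The next definition describes the format shared by \eqref{eq:cp} and \cite{PY}.

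\begin{definition}\label{def:exact}
Fix the architecture and $\lambda$. An \emph{exact formulation} over a set $\mathcal F$ in a Euclidean space is a family of affine functions $\ell_{\Sigma,C}$, depending affinely on $(\Sigma,C)$, such that $\inf_{\mathcal F}\ell_{\Sigma,C}=\val(\Sigma,C)$ for all $\Sigma\succ0$ and all $C$. It is an \emph{exact SDP} if $\mathcal F$ is a spectrahedron. There is no bound on its size or number of variables.
\end{definition}

\begin{theorem}[Existence of an exact SDP]\label{thm:sdp}
Consider the standard problem with $\lambda>0$.
\begin{enumerate}
\item[(a)] If $r=1$, there is an exact SDP with matrix inequalities of total order $(N+1)d$. If $N=2$ and $r=m$, there is one of total order $2d$.
\item[(b)] If $N=2$, $2\le r<d_N$ and $d_0\ge r+4$, there is no exact SDP.
\item[(c)] If $N\ge3$, $r\ge2$ and $d_0\ge14$, there is no exact SDP.
\end{enumerate}
In particular, for $d_0\ge\max\{14,d_N+3\}$, an exact SDP exists if and only if $r=1$ or $(N,r)=(2,d_N)$.
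\end{theorem}

\begin{remark}[Scope]\label{rem:scope}
The second case of (a) is the known nuclear norm formulation. Parts (b) and (c) do not address approximations or programs whose constraints depend on the data. They require $\lambda>0$. For $\lambda=0$, minimize $\langle\Sigma,S\rangle-2\langle C,M\rangle$ subject to $\left[\begin{smallmatrix}P&M\\M^\top&S\end{smallmatrix}\right]\succeq0$, $P\preceq I$ and $\tr P\le r$, following \cite{BCP}. Eliminating $M$ and $S$ leaves $-\langle P,C\Sigma^{-1}C^\top\rangle$, whose minimum is the reduced-rank regression value.
\end{remark}

We prove Theorem~\ref{thm:cp} by eliminating the layers, encoding the rank and the penalty in one complementarity equation, and lifting. Theorem~\ref{thm:sdp} is proved in Section~\ref{sec:sdp}.

\subsection{Rank-Constrained Reformulation}

\begin{lemma}[\cite{SLC,WEP}]\label{lem:schatten}
The products $W_N\cdots W_1$ range over $\mathcal M_r$. The least value of $\sum_k\|W_k\|_F^2$ over the factorizations of $M\in\mathcal M_r$ is $N\sum_i\sigma_i(M)^{2/N}$, and it is attained.
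\end{lemma}

Thus \eqref{eq:train} amounts to minimizing
\[
F(M):=\frac1{2n}\|\mathcal A(M)-Y\|_F^2+\lambda N\sum_i\sigma_i(M)^{2/N}
\]
over $\mathcal D\cap\mathcal M_r$. For the standard problem,
\[
\val(\Sigma,C)=\min_{M\in\mathcal M_r}L_{\Sigma,C}(M),\qquad
L_{\Sigma,C}(M):=\langle\Sigma,M^\top M\rangle-2\langle C,M\rangle+\lambda N\sum_i\sigma_i(M)^{2/N}.
\]

\begin{lemma}\label{lem:restrict}
Let $d_0'\le d_0$ and $d_N'\le d_N$. Let $\val'$ be the value function for these dimensions, depth $N$, and bottleneck $\min\{r,d_0',d_N'\}$. Then
$\val'(\Sigma,C)=\val\bigl(\left[\begin{smallmatrix}\Sigma&0\\0&I\end{smallmatrix}\right],\left[\begin{smallmatrix}C&0\\0&0\end{smallmatrix}\right]\bigr)$.
Hence an exact formulation of the larger problem gives one of the smaller problem over the same set.
\end{lemma}

\begin{proof}
Set the entries of $M$ outside its upper left $d_N'\times d_0'$ block to zero. This preserves the linear term and increases neither the quadratic term nor any singular value.
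\end{proof}

\subsection{Complementarity Reformulation}

\begin{lemma}\label{lem:compl}
Both $z^\top Qz$ and $z^\top\bar Qz$ are nonnegative on $\K$. A matrix $M$ occurs in some $z\in\K$ with $t=1$ and $z^\top\bar Qz=0$ if and only if $M\in\mathcal D\cap\mathcal M_r$. In that case the minimum of $z^\top Qz$ over these $z$ is $F(M)$.
\end{lemma}

\begin{proof}
Let $z\in\K$, $\sigma:=\sigma(M)$ and $\sigma_{m+1}:=0$. Summation by parts gives
\[
\|s\|^2-\|M\|_F^2=\|s-\sigma\|^2+2\sum_{i=1}^m(\sigma_i-\sigma_{i+1})\sum_{j\le i}(s_j-\sigma_j)\ \ge\ \|s-\sigma\|^2 .
\]
All other terms of the two forms are nonnegative, because $t,s_i,a_i,b_i,t-\tau_i\ge0$.

Suppose that $t=1$ and $z^\top\bar Qz=0$. Then $M\in\mathcal D$, $s=\sigma$, and $s_i=0$ for $i>r$. If $s_i>0$, then $\tau_i=1$, so $a_i^2b_i^{N-2}\ge e^{2\alpha_i+(N-2)\beta_i}=1$. The AM--GM inequality gives $2a_is_i+(N-2)b_i\ge Ns_i^{2/N}$. This also holds when $s_i=0$, so $z^\top Qz\ge F(M)$.

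Conversely, let $M\in\mathcal D\cap\mathcal M_r$, and take $t=1$ and $s=\sigma$. If $s_i>0$, set $\tau_i=1$, $a_i=s_i^{2/N-1}$, $b_i=s_i^{2/N}$, $\alpha_i=\log a_i$ and $\beta_i=\log b_i$. If $s_i=0$, set these five coordinates to zero. Then $z\in\K$, $z^\top\bar Qz=0$ and $z^\top Qz=F(M)$.
\end{proof}

\subsection{Completely Positive Lifting}

\begin{proof}[Proof of Theorem~\ref{thm:cp}]
By Lemma~\ref{lem:compl}, each $M\in\mathcal D\cap\mathcal M_r$ gives a feasible matrix $zz^\top$ of value $F(M)$. Conversely, write a feasible $Z$ as $\sum_jz_jz_j^\top$ with $z_j=(t_j,\operatorname{vec}M_j,\dots)\in\K$. Then $\sum_jt_j^2=1$, and nonnegativity forces $z_j^\top\bar Qz_j=0$ for every $j$. If $t_j>0$, Lemma~\ref{lem:compl} applied to $z_j/t_j$ shows that $M_j/t_j\in\mathcal D\cap\mathcal M_r$. Dropping the nonnegative terms with $t_j=0$, we get
\[
\langle Q,Z\rangle\ge\sum_{j:\,t_j>0}t_j^2\,F(M_j/t_j).
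\]
So the optimal values agree. If $Z$ is optimal, each $M_j/t_j$ in this sum is optimal. The $M$-block of the first column of $Z$ is $\sum_{j:\,t_j>0}t_j^2(M_j/t_j)$.
\end{proof}

The next result bounds what other liftings can achieve. Part (b) is a degree argument of the kind used in \cite{GPT}.

\begin{proposition}\label{prop:sharp}
Let $\mathcal D=\R^{d_N\times d_0}$.
\begin{enumerate}
\item[(a)] Let $r\ge2$. Suppose that, for all $\mathcal A$ and $Y$, the value of \eqref{eq:train} is the infimum over a fixed subset of $\Sy^{p'}$ of an affine function that depends affinely on the coefficients of the quadratic loss. Then $p'\ge1+d_0d_N$.
\item[(b)] Fix $d_0$, $d_N$, $r$ and $\lambda>0$. There is no semialgebraic set $\mathcal C$ such that, for every $N$, the standard problem has an exact formulation over an affine section of $\mathcal C$.
\end{enumerate}
\end{proposition}

\begin{proof}
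(a) Suppose $p'\le d_0d_N$. The polynomials in $M$ of degree at most two without constant term form a space of dimension larger than $\dim\Sy^{p'}$. So adding some nonzero such polynomial $q$ to the loss changes the lifted objective only by a constant $c$. Let $M_0\in\mathcal M_r$ and $f_\kappa:=\kappa\|M-M_0\|_F^2+\kappa$. For large $\kappa$, both $f_\kappa$ and $f_\kappa+q$ are positive and strictly convex, so both are losses of the form in \eqref{eq:train}. As $\kappa\to\infty$, the optimal predictors of both problems tend to $M_0$. The difference of the optimal values therefore tends to $q(M_0)$. Thus $q=c=q(0)=0$ on $\mathcal M_r$. This set contains all matrices with at most two nonzero entries, so $q=0$, a contradiction.

(b) By Lemma~\ref{lem:restrict} we may take $d_0=d_N=1$. Let $S_N:=\{(x,y)\in(0,\infty)^2:\val(x,y)\ge0\}$. If $\mathcal C$ exists, the sections and objectives are described by a bounded number of real parameters, so the sets $S_N$ belong to one semialgebraic family. By quantifier elimination, the boundary of $S_N$ lies in the zero set of a nonzero polynomial of degree bounded independently of $N$. On the other hand, $(x,y)\in S_N$ exactly when
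\[
2y\le\inf_{s>0}\bigl(xs+\lambda Ns^{2/N-1}\bigr)=\kappa_N\,x^{(N-2)/(2N-2)}
\]
for a constant $\kappa_N>0$. A nonzero polynomial that vanishes on the boundary curve contains distinct monomials $x^iy^j$ and $x^{i'}y^{j'}$ with $(j-j')(N-2)=(i'-i)(2N-2)$. Then $j-j'$ is a nonzero multiple of $N-1$, so the degree is at least $N-1$.
\end{proof}

\section{Semidefinite Reformulations}\label{sec:sdp}

From now on we consider the standard problem with $\lambda>0$. After proving part (a) of Theorem~\ref{thm:sdp}, we show that an exact SDP forces certain sum-of-squares representations on every limit of the training problem. We then construct limits on which these representations cannot exist.

\subsection{Exact Semidefinite Programs}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}(a)]
If $N=2$ and $r=m$, the rank constraint is void. Minimize $\langle\Sigma,S\rangle-2\langle C,M\rangle+\lambda(\tr A+\tr B)$ subject to
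$\left[\begin{smallmatrix}I&M\\M^\top&S\end{smallmatrix}\right]\succeq0$ and $\left[\begin{smallmatrix}A&M\\M^\top&B\end{smallmatrix}\right]\succeq0$.
This is exact because the least value of $\tr A+\tr B$ is $2\|M\|_*$ \cite{RFP}.

Now let $r=1$. Put $E:=\diag(I_{d_N},0)\in\Sy^d$ and
\[
H(t)=\sum_{j=0}^NH_jt^j:=\begin{bmatrix}\lambda(N-1)t^NI&-t^{N-1}C\\-t^{N-1}C^\top&t^{N-1}\Sigma+\lambda I\end{bmatrix}.
\]
We claim that $\val(\Sigma,C)$ is the optimal value of
\begin{equation}\label{eq:hankel}
\begin{aligned}
\min_{G_0,\dots,G_N\in\Sy^d}\quad&\sum_{j}\langle H_j,G_j\rangle\\
\text{s.t.}\quad&\langle E,G_{N-1}\rangle=1,\quad(G_{i+j})_{i,j=0}^{\lfloor N/2\rfloor}\succeq0,\quad(G_{i+j+1})_{i,j=0}^{\lfloor(N-1)/2\rfloor}\succeq0 .
\end{aligned}
\end{equation}
Write $M=uv^\top$ with $\|u\|=1$, and let $z=(u,v)$. By AM--GM, $N\|v\|^{2/N}=\inf_{t>0}\bigl(t^{1-N}\|v\|^2+(N-1)t\bigr)$. Hence
\[
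\val(\Sigma,C)=\inf\{t^{1-N}z^\top H(t)z:\ t>0,\ z^\top Ez=1\}.
\]
The feasible points $G_j=t^{j+1-N}zz^\top$ show that the value of \eqref{eq:hankel} is at most $\val(\Sigma,C)$.

By homogeneity and continuity, $\tilde H(t):=H(t)-\val(\Sigma,C)\,t^{N-1}E$ is positive semidefinite for all $t\ge0$. A univariate matrix polynomial that is positive semidefinite on $\R$ equals $P^\top P$ for a rectangular matrix polynomial $P$ of half its degree \cite{CLR}. Apply this to $\tilde H(s^2)$, write $P(s)=P_0(s^2)+sP_1(s^2)$, and average over $\pm s$. We obtain $\tilde H=P_0^\top P_0+tP_1^\top P_1$ with $\deg P_0\le\lfloor N/2\rfloor$ and $\deg P_1\le\lfloor(N-1)/2\rfloor$. The two matrix inequalities then give $\sum_j\langle\tilde H_j,G_j\rangle\ge0$ at every feasible point, which is the reverse bound. Their orders add up to $(N+1)d$.
\end{proof}

\subsection{Sum-of-Squares Obstruction}

Let $\mathcal L$ be the set of functions $\kappa L_{\Sigma,C}+\gamma$ on $\mathcal M_r$, where $\kappa>0$, $\Sigma\succ0$, and $C,\gamma$ are arbitrary.

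\begin{definition}
Let $\Omega$ be a semialgebraic set. Let $\mathcal G$ be a family of nonnegative functions contained in a finite-dimensional space of semialgebraic functions on $\Omega$. We call $\mathcal G$ a \emph{limit family} if there are maps $M_\eps:\Omega\to\mathcal M_r$, $\eps>0$, with the following property. For each $g\in\mathcal G$ there are $L_\eps\in\mathcal L$ such that
\[
\lim_{\eps\to0}L_\eps(M_\eps(x))=g(x)\ \text{ for all }x\in\Omega,\qquad\text{and}\qquad\liminf_{\eps\to0}\ \min_{\mathcal M_r}L_\eps\ge0 .
\]
\end{definition}

For a single semidefinite representation, the conclusion of the next lemma is due to \cite{GPT,Sch,Faw}. We carry it through limits by rescaling the factorizations, an idea from \cite{BDP}.

\begin{lemma}\label{lem:sos}
Suppose that an exact SDP exists, and let $\mathcal G$ be a limit family. Then there is a finite-dimensional space $\U$ of semialgebraic functions on $\Omega$ such that every $g\in\mathcal G$ is a sum of squares of elements of $\U$.
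\end{lemma}

\begin{proof}
\emph{Step 1: factorization.} Every nonempty spectrahedron $\mathcal F$ admits an affine matrix-valued map $\mathcal P$, positive semidefinite on $\mathcal F$, with the following property. An affine function is nonnegative on $\mathcal F$ exactly when it equals $\langle A,\mathcal P(\cdot)\rangle$ on the affine hull of $\mathcal F$ for some $A\succeq0$. To see this, restrict the defining inequality to the affine hull and remove its common kernel, which makes it strictly feasible. Then append a diagonal entry $1$ and use strong duality.

Apply this to the exact SDP. It shows that $\{(\Sigma,C,\gamma):\Sigma\succ0,\ \val(\Sigma,C)+\gamma\ge0\}$ is the projection of a spectrahedron $\mathcal F'$. Here $\Sigma\succ0$ is expressed as $\left[\begin{smallmatrix}\Sigma&I\\I&\Sigma'\end{smallmatrix}\right]\succeq0$. For fixed $M\in\mathcal M_r$, the quantity $L_{\Sigma,C}(M)+\gamma$ is an affine function that is nonnegative on $\mathcal F'$. Applying the same fact to $\mathcal F'$, we find $k$ and matrices $A_M,B_L\in\Sy^k_+$ with
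\[
L(M)=\langle A_M,B_L\rangle\qquad\text{for all $M\in\mathcal M_r$ and all nonnegative $L\in\mathcal L$.}
\]

\emph{Step 2: passage to the limit.} Suppose that a finite array has entries $\langle A_i,B_j\rangle\le1$ with $A_i,B_j\in\Sy^k_+$. We claim that the factors can be chosen with $\tr A_i\le k$ and $\tr B_j\le1$. Compress all factors to the range of $\sum_iA_i$, and let $\bar A$ maximize the determinant on the convex hull of the $A_i$. After a congruence, with the inverse congruence applied to the $B_j$, we may assume $\bar A=I$. First-order optimality gives $\tr(A_i-I)\le0$, and $\tr B_j=\langle\bar A,B_j\rangle\le1$. Padding with zeros proves the claim.

Write $g(x)=\langle c_g,\varphi(x)\rangle$ with a fixed semialgebraic map $\varphi$, and set
\[
K(x,g):=\frac{g(x)}{(1+\|c_g\|)(1+\|\varphi(x)\|)}<1 .
\]
By adding constants that tend to zero, we may assume that the functions $L_\eps$ are nonnegative. By Step 1 and the claim, each finite subarray of $K$ is a limit of arrays whose factors satisfy the trace bounds. By compactness, it has such factors itself. Tychonoff's theorem then provides factors for all $x$ and $g$ at once. Undoing the normalization gives $g(x)=\langle A_x,B_g\rangle$ with $A_x,B_g\in\Sy^k_+$.

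\emph{Step 3: semialgebraic choice.} The set $\mathcal S:=\{(A,y):\langle A,B_g\rangle=\langle c_g,y\rangle\text{ for all }g\in\mathcal G\}$ is a linear subspace. Hence $\{(x,T)\in\Omega\times\R^{k\times k}:(TT^\top,\varphi(x))\in\mathcal S\}$ is semialgebraic, and it projects onto $\Omega$ by Step 2. Choose a semialgebraic section $T(x)$. Then $g(x)=\|B_g^{1/2}T(x)\|_F^2$, so the entries of $T$ span a suitable space $\U$.
\end{proof}

The next lemma is a version, with a parameter $a$, of the Taylor expansion argument in \cite{Sch,Faw}.

\begin{lemma}\label{lem:zoom}
Let $J$ be a compact interval of positive length and let $\rho>0$. Let $\U$ be a finite-dimensional space of smooth functions of $(a,x)\in J\times[-\rho,\rho]^k$. There is a finite-dimensional space $\V$ of functions on $J$, depending only on $\U$, with the following property.

Let $D_\delta$ be a diagonal matrix whose diagonal entries are fixed positive integer powers of $\delta$. Let $g_\delta$ be sums of squares from $\U$ with $\sup g_\delta=O(\delta^{-4})$ as $\delta\to0$. Suppose that $g_\delta(a,D_\delta\xi)$ converges uniformly on $J\times[-1,1]^k$ to a polynomial $f(a,\xi)$. Then $f$ is a sum of squares of polynomials in $\xi$ of degree at most two with coefficients in $\V$.
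\end{lemma}

\begin{proof}
Let $\V$ be spanned by the $x$-derivatives of order at most two of the elements of $\U$, evaluated at $x=0$. Diagonalizing a Gram matrix, write $g_\delta=\sum_jh_{j,\delta}^2$ with $\dim\U$ terms. Then $\sup|h_{j,\delta}|=O(\delta^{-2})$. All norms on $\U$ are equivalent, so the third derivatives are also $O(\delta^{-2})$. By Taylor's theorem,
\[
h_{j,\delta}(a,D_\delta\xi)=q_{j,\delta}(a,\xi)+O(\delta)\qquad\text{on }J\times[-1,1]^k,
\]
where $q_{j,\delta}$ has degree at most two in $\xi$ and coefficients in $\V$. The $q_{j,\delta}$ are uniformly bounded, since $g_\delta(a,D_\delta\xi)$ is, and they lie in a finite-dimensional space. A subsequence converges to functions $q_j$ with $f=\sum_jq_j^2$. Both sides are polynomial in $\xi$, so the identity holds for all $\xi\in\R^k$.
\end{proof}

\subsection{Two Layers with a Bottleneck}

We prove Theorem~\ref{thm:sdp}(b). By Lemma~\ref{lem:restrict}, we may assume that $d_N=r+1$ and $d_0=r+4$.

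\begin{lemma}\label{lem:limit2}
Let $\Omega:=\{(S,w)\in\Sy^3_+\times\R^3:\|w\|=1,\ Sw=0\}$. The nonnegative functions on $\Omega$ of the form
\[
g(S,w)=\langle P,S^2\rangle+\langle B,S\rangle+w^\top Aw,\qquad P\succ0,\quad A\succ0,\quad B\in\Sy^3,
\]
form a limit family $\mathcal G$.
\end{lemma}

\begin{proof}
Split $I_{r+1}=[E_1,E_2]$, where $E_2$ has three columns. Write $M=[M_1,M_2,\eps^2M_3]$ with blocks of $r-2$, $3$ and $3$ columns, and let $T:=[M_1,M_2]$, a square matrix. The function
\[
L_\eps(M):=\frac1\eps\Bigl(\|M\|_*-\tr T+\|M_1-E_1\|_F^2\Bigr)+\langle P,M_2^\top M_2\rangle+\langle E_2B,M_2\rangle+\|(M_3-E_2)A^{1/2}\|_F^2
\]
belongs to $\mathcal L$. Set $M_\eps(S,w):=[E_1,\ E_2S,\ \eps^2E_2(I-ww^\top)]$. This matrix has the left null vector $E_2w$, so its rank is at most $r$. At this matrix, the bracket in $L_\eps$ is $O(\eps^2)$ and the remaining terms equal $g(S,w)$.

For the lower bound, suppose that $L_\eps(M)\le-\eta<0$ along a sequence $\eps\to0$, with $M\in\mathcal M_r$ depending on $\eps$. We have $\|M\|_*\ge\|T\|_*\ge\tr T$ and $P,A\succ0$. So $M_1,M_2,M_3$ are bounded and the bracket tends to zero. Pass to a subsequence along which these blocks and a unit left null vector of $M$ converge.

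In the limit, $\|T\|_*=\tr T$, so $T$ is symmetric and positive semidefinite. Since $M_1=E_1$, we get $T=\diag(I,S)$ with $S\in\Sy^3_+$. The limiting null vector is therefore $E_2w$ with $(S,w)\in\Omega$, and it annihilates $M_3$. Hence
\[
\|(M_3-E_2)A^{1/2}\|_F^2\ge\|w^\top E_2^\top(M_3-E_2)A^{1/2}\|^2=w^\top Aw .
\]
This gives $g(S,w)\le-\eta$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:witness2}
For $\beta\ge2$ and $0<\delta<1$, let $c:=e_1+\beta\delta^{-2}e_3$. Then $\mathcal G$ contains
\[
g_{\beta,\delta}(S,w):=\|Sc\|^2+2\delta^{-2}e_3^\top Sc+\delta^{-2}S_{22}+\frac{\delta^{-4}w_1^2+\delta^{-2}w_2^2}{1-\delta^2}+\delta\bigl(\|S\|_F^2+\|w\|^2\bigr).
\]
\end{lemma}

\begin{proof}
Only nonnegativity needs proof. Suppose that $g_{\beta,\delta}(S,w)<0$, and put $h:=Sc$ and $\eta:=\delta^{-2}h_3$. Then $h_1^2+2\eta<0$. Since $c^\top Sc=h_1+\beta\eta\ge0$, we have $h_1\ge-2\eta>h_1^2$. Thus $0<h_1<1$ and $c^\top Sc<1$. The Cauchy--Schwarz inequality gives $h_2^2\le S_{22}\,c^\top Sc\le S_{22}$.

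Also $h_1^2+2\eta\ge h_1^2-h_1\ge-\frac14$, so the fraction in $g_{\beta,\delta}$ is less than $\frac14$. Hence $w_3^2\ge1-\delta^2$. The fraction is therefore at least $y_1^2+y_2^2$, where $y_1:=-\delta^{-2}w_1/w_3$ and $y_2:=-\delta^{-1}w_2/w_3$. The equation $w^\top h=0$ reads $\eta=y_1h_1+y_2h_2/\delta$. It follows that
\[
g_{\beta,\delta}(S,w)\ge h_1^2+2\eta+(h_2/\delta)^2+y_1^2+y_2^2=(h_1+y_1)^2+(h_2/\delta+y_2)^2\ge0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}(b)]
Suppose that an exact SDP exists, and take $\U$ from Lemma~\ref{lem:sos}. The pairs in $\Omega$ with $\operatorname{rank}S=1$ form a smooth semialgebraic manifold. The restrictions of the functions in $\U$ to this manifold are all smooth near some point. The family $\mathcal G$ is invariant under $(S,w)\mapsto(OSO^\top,Ow)$ for orthogonal $O$. Composing $\U$ with such a map, we may assume that the point is $(a_0e_1e_1^\top,e_3)$ with $a_0>0$.

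For $a$ in a small compact interval $J\subset(0,\infty)$ around $a_0$ and for small $x\in\R^2$, substitute
\[
S=a\,uu^\top,\qquad w=\nu/\|\nu\|,\qquad u:=(1,x_1,x_2),\qquad\nu:=(x_1^2-x_2,\,-x_1,\,1).
\]
Note that $u^\top\nu=0$. The functions in $\U$ become smooth in $(a,x)$, and $g_{\beta,\delta}=O(\delta^{-4})$ uniformly for fixed $\beta$. At $x=(\delta\xi_1,\delta^2\xi_2)$ we have $u^\top c=1+\beta\xi_2$. So $g_{\beta,\delta}$ converges, uniformly for $a\in J$ and bounded $\xi$, to
\begin{align*}
f_\beta(a,\xi)&=a^2(1+\beta\xi_2)^2+2a(1+\beta\xi_2)\xi_2+a\xi_1^2+(\xi_1^2-\xi_2)^2+\xi_1^2\\
&=\bigl(a+(1+\beta a)\xi_2\bigr)^2+\xi_1^4+(a+1-2\xi_2)\,\xi_1^2 .
\end{align*}

By Lemma~\ref{lem:zoom}, $f_\beta=\sum_jq_j^2$, where the $q_j$ have degree at most two in $\xi$ and coefficients in a finite-dimensional space $\V$ that does not depend on $\beta$. Since $f_\beta$ contains neither $\xi_2^4$ nor $\xi_1^2\xi_2^2$, no $q_j$ contains $\xi_2^2$ or $\xi_1\xi_2$. Let $v_j\in\V$ be the coefficient of $\xi_1$ in $q_j$. Now set $\xi_2=-a/(1+\beta a)$. Then $f_\beta$ vanishes at $\xi_1=0$, and so does every $q_j$. Comparing the coefficients of $\xi_1^2$ gives
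\[
\sum_jv_j(a)^2=a+1+\frac{2a}{1+\beta a}\qquad(a\in J).
\]
For every $\beta\ge2$, the left side lies in the finite-dimensional span of the products of two elements of $\V$. The right sides are rational functions with distinct poles $-1/\beta$, so they are linearly independent on $J$. This is a contradiction.
\end{proof}

\subsection{Three or More Layers}

We prove Theorem~\ref{thm:sdp}(c). By Lemma~\ref{lem:restrict}, we may assume that $d_N=r=2$ and $d_0=14$. The rank constraint is then void. We use Gaussian quadrature to find data for which the objective is very flat at a global minimizer.

\begin{lemma}\label{lem:gauss}
Let $N\ge3$. There are distinct $t_1,\dots,t_7>0$ and numbers $c_1,\dots,c_7>0$ such that
\[
R(x):=1+(N-1)(1+x)^{-1/(N-1)}-\sum_{j=1}^7\frac{c_j^2}{t_j+1+x}\qquad(x>-1)
\]
is positive for $x\ne0$ and is $O(x^{14})$ as $x\to0$.
\end{lemma}

\begin{proof}
Let $\theta:=1/(N-1)\in(0,1)$. Euler's integral
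\[
(1+x)^{-\theta}=\frac{\sin\pi\theta}{\pi}\int_0^1\frac{y^{\theta-1}(1-y)^{-\theta}}{1+xy}\,dy
\]
shows that $1+(N-1)(1+x)^{-\theta}=\int(1+xy)^{-1}d\mu(y)$ for a finite positive measure $\mu$ with support $[0,1]$. The constant $1$ comes from an atom at $0$.

The seven-point Gauss rule for $\mu$ has distinct nodes $y_j\in(0,1)$ and weights $\omega_j>0$. Its error on a smooth function is a fixed positive constant times the $14$th derivative at some point of $[0,1]$ \cite[Section~1.4]{Gau}. For $y\mapsto(1+xy)^{-1}$, this derivative is $14!\,x^{14}(1+xy)^{-15}$. With $t_j:=1/y_j-1$ and $c_j:=\sqrt{\omega_j/y_j}$, the error is $R(x)$.
\end{proof}

For a polynomial $A(z)=\sum_{l=0}^6A_lz^l$ with $A_l\in\Sy^2$, and for $S\in\Sy^2$ with orthonormal eigenvectors $u_i$ and eigenvalues $z_i$, put
\[
g_A(S):=\sum_{l=0}^6\langle A_l,S^l\rangle=\sum_{i=1}^2u_i^\top A(z_i)u_i .
\]

\begin{lemma}\label{lem:limit3}
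The nonnegative functions $g_A$ on $\Omega:=\Sy^2$ with $A_6\succ0$ form a limit family $\mathcal G$.
\end{lemma}

\begin{proof}
\emph{Step 1: a flat objective.} Write $M=[M_1,\dots,M_7]$ with $2\times2$ blocks. Put $\psi_j(x):=c_j/(t_j+1+x)$ and
\[
L_0(M):=2+\sum_j\bigl(t_j\|M_j\|_F^2-2c_j\tr M_j\bigr)+N\sum_{i=1}^2\sigma_i(M)^{2/N}.
\]
Let $u_1,u_2$ be any orthonormal eigenbasis of $MM^\top$, so that $\sigma_i^2=\sum_j\|M_j^\top u_i\|^2$ up to ordering. By AM--GM, $N\sigma_i^{2/N}\le(1+x_i)\sigma_i^2+(N-1)(1+x_i)^{-1/(N-1)}$ for all $x_i>-1$. Equality holds for some $x_i$ if $\sigma_i>0$. Completing squares gives
\begin{equation}\label{eq:flat}
L_0(M)\le\sum_{i=1}^2\Bigl(R(x_i)+\sum_j(t_j+1+x_i)\,\|M_j^\top u_i-\psi_j(x_i)u_i\|^2\Bigr).
\end{equation}
If $\sigma_i>0$, choose $x_i$ to give equality in AM--GM. If $\sigma_i=0$, the direction $u_i$ contributes $1$ to $L_0$, and we take $x_i=\infty$, with $R(\infty):=1$ and $\psi_j(\infty):=0$. With these choices and $t_*:=\min_jt_j$,
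\begin{equation}\label{eq:growth}
L_0(M)\ge R(x_1)+R(x_2)+t_*\Delta^2,\qquad\Delta^2:=\sum_j\Bigl\|M_j-\sum_i\psi_j(x_i)u_iu_i^\top\Bigr\|_F^2 .
\end{equation}

Define $M_\eps(S):=[\psi_1(\eps S),\dots,\psi_7(\eps S)]$ by functional calculus if $\eps S\succ-I$, and $M_\eps(S):=0$ otherwise. Apply \eqref{eq:flat} with the eigenvectors of $S$ and $x_i=\eps z_i$. Together with \eqref{eq:growth}, this gives $0\le L_0(M_\eps(S))=O(\eps^{14})$ for fixed $S$.

\emph{Step 2: a linear perturbation.} Let $g_A\in\mathcal G$ and $\chi(x):=\prod_j\bigl(1+x/(t_j+1)\bigr)$. By partial fractions,
\[
\frac{A(x/\eps)}{\chi(x)}=\sum_j\psi_j(x)B_{j,\eps}\qquad\text{with }\|B_{j,\eps}\|_F=O(\eps^{-6}).
\]
Set $L_\eps(M):=\eps^{-13}L_0(M)+\sum_j\langle B_{j,\eps},M_j\rangle$, which belongs to $\mathcal L$. Then
\[
L_\eps(M_\eps(S))=O(\eps)+\sum_i\frac{u_i^\top A(z_i)u_i}{\chi(\eps z_i)}\longrightarrow g_A(S).
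\]

For arbitrary $M$, use \eqref{eq:growth} and the bound $\eps^{-13}t_*\Delta^2-O(\eps^{-6})\Delta\ge-O(\eps)$. Uniformly in $M$, we get
\begin{equation}\label{eq:lower}
L_\eps(M)\ge\sum_{i=1}^2\Bigl(\eps^{-13}R(x_i)+\frac{u_i^\top A(x_i/\eps)u_i}{\chi(x_i)}\Bigr)-O(\eps),
\end{equation}
where the fraction is $0$ if $x_i=\infty$. Suppose that $L_\eps(M)\le-\eta<0$ along a sequence $\eps\to0$. The $\psi_j$ are bounded on $(-1,\infty]$, so the fractions are $O(\eps^{-6})$, and hence $R(x_i)=O(\eps^7)$. Now $R$ is positive away from $0$, tends to $\infty$ at $-1$, and tends to $1$ at $\infty$. Therefore $x_i\to0$ and $\chi(x_i)\to1$.

Since $A_6\succ0$, the least eigenvalue of $A(z)$ is bounded below and tends to infinity with $|z|$. By \eqref{eq:lower}, both ratios $x_i/\eps$ are bounded. A limit point $S$ of $\sum_i(x_i/\eps)u_iu_i^\top$ then satisfies $g_A(S)\le-\eta$, a contradiction.
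\end{proof}

\begin{lemma}\label{lem:notsos}
The polynomial
\[
f(\xi):=(\xi_1-\xi_3)^2+(\xi_1\xi_3-1)^2+(\xi_2^2-1)^2+(\xi_2+\xi_3-1)^2
\]
has no real zero, and $f-\gamma$ is not a sum of squares of polynomials for any $\gamma>0$.
\end{lemma}

\begin{proof}
A zero would have $\xi_2,\xi_3\in\{\pm1\}$ and $\xi_2+\xi_3=1$, which is impossible.

Suppose that $f-\gamma=\sum_jq_j^2$. The $q_j$ have degree at most two, and the quartic part of $f$ is $\xi_1^2\xi_3^2+\xi_2^4$. Compare the coefficients of $\xi_1^4$ and $\xi_3^4$, and then those of $\xi_1^2\xi_2^2$ and $\xi_2^2\xi_3^2$. This shows that $q_j=\ell_j(\xi,\xi_1\xi_3,\xi_2^2)$ for affine functions $\ell_j(\xi,\eta_1,\eta_2)$.

Under the substitution $\eta=(\xi_1\xi_3,\xi_2^2)$, the monomials of degree at most two in $(\xi,\eta)$ stay distinct, except for the pairs $\{\eta_1,\xi_1\xi_3\}$ and $\{\eta_2,\xi_2^2\}$. So there are constants $\tau_1,\tau_2$ such that, identically in $(\xi,\eta)$,
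\begin{align*}
\gamma+\sum_j\ell_j^2={}&(\xi_1-\xi_3)^2+(\eta_1-1)^2+(\eta_2-1)^2+(\xi_2+\xi_3-1)^2\\
&+\tau_1(\eta_1-\xi_1\xi_3)+\tau_2(\eta_2-\xi_2^2).
\end{align*}
Average over the two points with $\eta=(1,1)$ and $\xi_1=\xi_3=1-\xi_2=(1\pm\sqrt3)/2$. The four squares on the right vanish there, and $\xi_1\xi_3$ and $\xi_2^2$ both average to $1$. So the right side averages to $0$, while the left side is at least $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}(c)]
Suppose that an exact SDP exists. Take $\U$ from Lemma~\ref{lem:sos} for the family of Lemma~\ref{lem:limit3}. Its elements are all smooth near some matrix with distinct eigenvalues. The family $\mathcal G$ is invariant under $S\mapsto\alpha OSO^\top+\beta I$ for $\alpha>0$, $\beta\in\R$ and orthogonal $O$. So we may assume that this matrix is $\diag(0,1)$. Parameterize a neighborhood of it by small $x\in\R^3$:
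\[
z_1=x_1,\qquad z_2=1+x_2,\qquad u_1=(\cos x_3,\sin x_3),\qquad u_2=(-\sin x_3,\cos x_3).
\]
Define
\[
b_1(z):=\frac{(1-z)^2}{\delta}\begin{bmatrix}z\\-1\end{bmatrix},\qquad
b_2(z):=\begin{bmatrix}-1\\\delta^{-2}z(1-z)^2-1\end{bmatrix},\qquad
b_3(z):=\frac{z^2}{\delta}\begin{bmatrix}-1\\z-1-\delta\end{bmatrix}.
\]
The polynomial $A:=\sum_jb_jb_j^\top$ has degree six and $A_6\succ0$. Let $g_\delta:=g_A=\sum_{i,j}(u_i^\top b_j(z_i))^2$. This function is $O(\delta^{-4})$ on compact sets.

Put $x=\delta\xi$ and let $\delta\to0$. Uniformly for bounded $\xi$, the six terms $u_i^\top b_j(z_i)$ have the following limits:
\[
\begin{array}{c|ccc}
&j=1&j=2&j=3\\\hline
i=1&\xi_1-\xi_3&\xi_1\xi_3-1&0\\
i=2&0&\xi_2^2-1&\xi_2+\xi_3-1
\end{array}
\]
Hence $g_\delta$ converges to the polynomial $f(\xi)$ of Lemma~\ref{lem:notsos}.

We claim that there is $\gamma>0$ with $g_\delta\ge\gamma$ on all of $\Sy^2$ for all small $\delta$. Otherwise $g_\delta(S_\delta)\to0$ along a sequence $\delta\to0$. Each eigenvalue $z$ of $S_\delta$, with unit eigenvector $(u',u'')$, then satisfies
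\[
(1-z)^2(zu'-u'')\to0,\qquad z(1-z)^2u''\to0,\qquad z^2\bigl((z-1-\delta)u''-u'\bigr)\to0 .
\]
Pass to a subsequence along which both eigenvalues converge in $[-\infty,\infty]$. If a limit is neither $0$ nor $1$, the second relation gives $u''\to0$ and the first gives $u'\to0$, which is impossible. If $z\to0$, the first relation gives $u''\to0$. If $z\to1$, the third gives $u'\to0$. The two eigenvectors are orthogonal, so each of these two cases occurs once, and $S_\delta\to\diag(0,1)$.

Thus $S_\delta$ has coordinates $x=\delta\xi\to0$. The terms with $(i,j)=(1,1),(1,2),(2,2)$ give
\[
(1+o(1))\xi_1-(1+o(1))\xi_3\to0,\qquad(1+o(1))\xi_1\xi_3\to1,\qquad(1+o(1))\xi_2^2\to1 .
\]
So $\xi$ is bounded, and any limit point is a zero of $f$. This contradicts Lemma~\ref{lem:notsos} and proves the claim.

For small $\delta$, the function $g_\delta-\gamma$ therefore belongs to $\mathcal G$ and is a sum of squares from $\U$. Apply Lemma~\ref{lem:zoom} to functions that do not depend on $a$. It shows that $f-\gamma$ is a sum of squares of polynomials, contrary to Lemma~\ref{lem:notsos}.
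\end{proof}

\section{Conclusion}

A single completely positive cone of order $1+d_0d_N+6\min\{d_0,d_N\}$ represents linear network training at every depth, width and level of weight decay. With positive weight decay and $d_0\ge\max\{14,d_N+3\}$, a spectrahedron can take its place exactly when the bottleneck width is one or the network has two layers and no rank restriction.

We do not claim that the thresholds on the input dimension are optimal. The existence of an exact SDP remains open for $N\ge3$ with $r\ge2$ and $d_0\le13$, and for $N=2$ with $2\le r<m$ and $d_0\le r+3$.

\small
\begin{thebibliography}{99}

\bibitem{BMP} L. Bai, J. E. Mitchell, and J.-S. Pang. On conic QPCCs, conic QCQPs and completely positive programs. \emph{Math. Program.}, 159, 2016.

\bibitem{BCP} D. Bertsimas, R. Cory-Wright, and J. Pauphilet. A new perspective on low-rank optimization. \emph{Math. Program.}, 202, 2023.

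\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BKT} M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. \emph{J. Eur. Math. Soc.}, 2024. doi:10.4171/JEMS/1509.

\bibitem{BDP} J. Bri\"et, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Math. Program.}, 153, 2015.

\bibitem{Burer} S. Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. \emph{Math. Program.}, 120, 2009.

\bibitem{CLR} M.-D. Choi, T.-Y. Lam, and B. Reznick. Real zeros of positive semidefinite forms I. \emph{Math. Z.}, 171, 1980.

\bibitem{CP} R. Cory-Wright and J. Pauphilet. Compact lifted relaxations for low-rank optimization. arXiv:2603.20228, 2026.

\bibitem{Faw} H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. \emph{Comm. Math. Phys.}, 386, 2021.

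\bibitem{Gau} W. Gautschi. \emph{Orthogonal Polynomials: Computation and Approximation}. Oxford University Press, 2004.

\bibitem{GPT} J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 38, 2013.

\bibitem{KP} A. Kamber and R. Parhi. On the loss landscape geometry of regularized deep matrix factorization: uniqueness and sharpness. arXiv:2603.27072, 2026.

\bibitem{KTR} J. Kim, M. Tawarmalani, and J.-P. P. Richard. Convexification of permutation-invariant sets and an application to sparse principal component analysis. \emph{Math. Oper. Res.}, 47, 2022.

\bibitem{Nis} M. Nishijima. Copositive and completely positive cones over symmetric cones of rank at least 5. arXiv:2602.23725, 2026.

\bibitem{PY} K. Prakhya and A. Yurtsever. Exact convex reformulations of linear neural networks via completely positive lifting. arXiv:2605.17692, 2026.

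\bibitem{RFP} B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Rev.}, 52, 2010.

\bibitem{Sch} C. Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.}, 2, 2018.

\bibitem{SLC} F. Shang, Y. Liu, and J. Cheng. Unified scalable equivalent formulations for Schatten quasi-norms. arXiv:1606.00668, 2016.

\bibitem{WEP} Y. Wang, T. Ergen, and M. Pilanci. Parallel deep neural networks have zero duality gap. \emph{ICLR}, 2023.

\bibitem{ZLM} L. Ziyin, B. Li, and X. Meng. Exact solutions of a deep linear network. \emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
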